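# Reweighted Min-Sum with Erasures on the Unmodified Network: Convergence Thresholds for the Edge Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ruozzi showed that reweighted min-sum can be made to ascend a lower bound under arbitrary message erasures by splitting the nodes of the network, and asked whether the splitting is needed. We answer this question for pairwise models with $n$ variables, at most $L$ labels, and real-valued potentials. Let $\sigma$ be the largest total edge weight at a node. With damping $1/2$, the messages on the unmodified network converge for every erasure sequence if $\sigma\le(40L)^{-nL}$, or if $L=2$ and $\sigma\le1/(200n)$. No damping is needed if the two directions of an edge never deliver in the same round. The worst-case threshold for $\sigma$ is $\Theta(1/n)$ for two labels and $2^{-\Theta(n)}$ for each fixed $L\ge3$. With the standard weights, an adversary that uses every link can make the estimates oscillate forever. A decreasing damping rule restores convergence for all $\sigma\le1$, provided that outages starting at time $t$ last at most $t^{1-\delta}$ rounds for some $\delta>0$ and all large $t$.

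## I. INTRODUCTION

A pairwise graphical model describes an objective function as a sum of terms attached to the nodes and edges of a graph. The reweighted min-sum algorithm [2] tries to minimize such a function by exchanging messages along the edges. When the graph is also a communication network, some of these messages will be lost.

Most convergence guarantees in this area treat message passing as coordinate ascent on a concave lower bound [3]–[7]. Voráček and Werner [8] went further and proved that the iterates of max-sum diffusion and of max-marginal averaging converge. These arguments need each step to update a complete block of coordinates. For reweighted min-sum, a block consists of all the messages entering a node, and a single erasure leaves it incomplete. Results for arbitrary schedules [9], [10] rest instead on contraction or diagonal dominance. Small weights do not supply this: with uniform weights, the absolute coefficients of the update sum to more than one at every node of degree three or more. Operator splitting methods tolerate random losses [11], but use a different update.

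Ruozzi [1] handled erasures by replacing each node with several copies joined by equality constraints. The main theorem of that paper, Theorem IV.1, states that the resulting algorithm is a coordinate ascent scheme for the lower bound of the modified network, whatever the erasures. It does not assert that the messages converge. The unmodified algorithm also appeared to converge in the experiments of [1]. Whether it always does, or does under some conditions, was left open [1, Section VI].

In this work, we remove the modified network and its additional state, and we prove convergence of the messages themselves. For finite label sets, real-valued potentials, damping $1/2$ and sufficiently small weights, we show that under every erasure sequence the algorithm ascends a concave lower bound and its messages follow a path of finite length. The limit satisfies the fixed-point equation on every link that keeps delivering. The price is the restriction on the weights, and we show that it is unavoidable: the threshold has order $1/n$ for binary variables and is exponentially small for three or more labels. In particular, the open question has a negative answer for the weights used in [1]. Finally, we recover convergence for those weights with a decreasing damping factor, under a mild bound on the length of outages.

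Our convergence proofs view a delivered message as an averaging step with a small side effect. We measure the averaging step with weighted versions of two known Lyapunov functions. One is the sum of pairwise distances used for gossip algorithms [12]. The other is the sum of sorted values with geometric weights used in [13] and [8]. Our contribution is to make these functions withstand the side effects and simultaneous deliveries, and to construct oscillations that show where this must fail.

## II. PRELIMINARIES

Let $G$ be a simple graph on $n\ge2$ nodes, and let
$$f(x)=\sum_i\phi_i(x_i)+\sum_{e=\{i,j\}}\psi_{ij}(x_i,x_j).$$
All potentials are real-valued, and each variable has at most $L\ge2$ labels. Duplicating a label does not affect the algorithm, so in the convergence proofs we assume that each variable has exactly $L$ labels.

Each edge $e=\{i,j\}$ has a weight $c_e=c_{ij}=c_{ji}>0$ and two directed *links*, $ij$ and $ji$. Put $\sigma_i=\sum_{k\in\partial i}c_{ki}$ and $\sigma=\max_i\sigma_i$. The condition used in [1] is $\sigma\le1$, and the standard weights are $c_e=1/\max_i|\partial i|$.

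A vector of messages $m$ determines beliefs and *targets*:
$$b_i(x)=\phi_i(x)+\sum_{k\in\partial i}c_{ki}m_{ki}(x),$$
$$b_{ij}(x,y)=\frac{\psi_{ij}(x,y)}{c_{ij}}+b_i(x)-m_{ji}(x)+b_j(y)-m_{ij}(y),$$
$$T(m)_{ij}(y)=\min_x\Big[\frac{\psi_{ij}(x,y)}{c_{ij}}+b_i(x)-m_{ji}(x)\Big].$$
The *residual* $d(m)=T(m)-m$ satisfies $d_{ij}(y)=\min_xb_{ij}(x,y)-b_j(y)$.

> **Algorithm 1** Reweighted min-sum with erasures
>
> 1: Start from any real-valued vector $m^0$.
>
> 2: In round $t=1,2,\dots$, set on every link
> $$m^t_{ij}:=m^{t-1}_{ij}+\alpha^t_{ij}\,d_{ij}(m^{t-1}),$$
> where $\alpha_{ij}^t=0$ if the message is erased and $\alpha^t_{ij}\in(0,1]$ if it is delivered.

We say that the algorithm has *damping* $\alpha$ if every delivered message uses the factor $\alpha$. The case $\alpha=1$ is the unmodified algorithm of [1].

Additive constants in the messages are irrelevant. We write $\operatorname{osc}g=\max g-\min g$ and
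$$\|m\|=\sum_{\text{links }ij}c_{ij}\operatorname{osc}m_{ij}.$$
Convergence, periodicity and fixed points are always understood up to additive constants.

We use three immediate consequences of the definitions. First, for every $m$,
$$f=\sum_i(1-\sigma_i)b_i+\sum_ec_eb_e.\tag{1}$$
Second, if a function $\delta(x_j)$ is added to $m_{ij}$ and $c=c_{ij}$, then
$$b_j\mapsto b_j+c\delta,\qquad b_{ij}\mapsto b_{ij}-(1-c)\delta,\qquad b_{kj}\mapsto b_{kj}+c\delta\quad(k\ne i).\tag{2}$$
We call the first two changes the *direct part* and the third the *side effect*. Third, for any $g(x_j)$, replacing $(\psi_{ij},\phi_j,m_{ij})$ by $(\psi_{ij}-cg,\ \phi_j+cg,\ m_{ij}-g)$ preserves $f$, the beliefs and the residuals. We call this a *shift*. By shifting, any run can be turned into one that starts from zero messages.

### A. Correctness

If $\sigma\le1$, then by (1) the concave function
$$LB(m)=\sum_i(1-\sigma_i)\min b_i+\sum_ec_e\min b_e$$
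is a lower bound on $\min f$. The following facts are known [1], [7], [14].

**Theorem II.1.** *Let $\sigma\le1$ and let $m$ be a fixed point of $T$. If each $b_i$ has a unique minimizer $x_i^*$, then $x^*$ minimizes $f$. If $L=2$, then $m$ maximizes $LB$.*

*Proof:* At a fixed point, $\arg\min b_{ij}$ projects onto $\arg\min b_i$ and onto $\arg\min b_j$. Let $\mu_i$ be uniform on $\arg\min b_i$. In both cases, $\arg\min b_{ij}$ supports a distribution $\mu_{ij}$ with marginals $\mu_i$ and $\mu_j$. For this $\mu$, the quantity $\sum_i(1-\sigma_i)\langle\mu_i,b_i\rangle+\sum_ec_e\langle\mu_e,b_e\rangle$ does not depend on the messages. It bounds $LB$ from above everywhere and equals $LB(m)$. In the first case it also equals $f(x^*)$. ∎

### B. Binary Variables

Suppose that the labels are $0$ and $1$. After shifts, $\psi_e/c_e$ is either $W_e\mathbf 1[x\ne y]$ or $W_e\mathbf 1[x=y]$, with $W_e\ge0$. Set $s_e=1$ in the first, *attractive*, case and $s_e=-1$ in the second. Write $u_{ij}=m_{ij}(1)-m_{ij}(0)$ and $\beta_i=b_i(1)-b_i(0)$. The target of $u_{ij}$ is then
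$$\big[s_e(\beta_i-u_{ji})\big]_{W_e},\tag{3}$$
where $[\,\cdot\,]_W$ denotes projection onto $[-W,W]$.

## III. SINGLE MESSAGE UPDATES

Let $U_{ij}m$ be the result of replacing $m_{ij}$ by its target and keeping all other messages. This operation can decrease $LB$, so we need another measure of progress.

**Definition III.1.** A *$\Gamma$-energy* is a convex function $V\ge0$ of the messages such that, for all $m,m'$ and all links $ij$,
$$|V(m)-V(m')|\le\Gamma\|m-m'\|,\qquad V(U_{ij}m)\le V(m)-\|U_{ij}m-m\|.$$

We construct energies whose constant $\Gamma$ does not grow as the weights shrink.

**Lemma III.2.** *If $L=2$ and $\sigma\le1/(16n)$, then a $49n$-energy exists.*

*Proof:* Give node $i$ the value $z_i=\beta_i$ and the mass $\omega_i=1$. Give edge $e=\{i,j\}$ the value
$$z_e=\beta_j-u_{ij}+s_e(\beta_i-u_{ji})$$
and the mass $\omega_e=c_e/(1-c_e)\le2c_e$. Define
$$\Phi=\sum_{k,l}\omega_k\omega_l\big(|z_k-z_l|+|z_k+z_l|\big),$$
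$$V=\Phi+25n\sum_{\text{links }ij}c_{ij}\operatorname{dist}\big(u_{ij},[-W_{ij},W_{ij}]\big),$$
where $k$ and $l$ range independently over all nodes and edges. Exchanging the endpoints of $e$ multiplies $z_e$ by $s_e$ and leaves $\Phi$ unchanged. The function $V$ is convex and nonnegative.

The total mass is at most $2n$, so changing $z_k$ by $\delta$ changes $\Phi$ by at most $8n\omega_k|\delta|$. Now add $\delta$ to $u_{ij}$, and write $c=c_e$. The direct part adds $c\delta$ to $z_j$ and $-(1-c)\delta$ to $z_e$. The side effect changes the values of the other edges at $j$ by $\pm c\delta$, and hence changes $\Phi$ by at most
$$8n\cdot2\sigma\cdot c|\delta|\le c|\delta|.\tag{4}$$
Thus $\Phi$ is $24n$-Lipschitz and $V$ is $49n$-Lipschitz.

The target (3) does not depend on $u_{ij}$. We carry out $U_{ij}$ in two moves whose lengths add up to $\operatorname{osc}d_{ij}$. The first projects $u_{ij}$ onto $[-W_e,W_e]$. It decreases $V$ by at least $(25n-24n)c$ times its length.

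The second move, by an amount $\delta$, goes from there to the target. Since it starts inside the interval, $\delta$ lies between $0$ and
$$s_e(\beta_i-u_{ji})-u_{ij}=z_e-z_j.$$
The direct part therefore moves $z_j$ and $z_e$ toward each other without crossing, and it preserves $z_j+\omega_ez_e$. Such a move cannot increase $g(z_j)+\omega_eg(z_e)$ for any convex $g$.

Consequently, the sum of the terms of $\Phi$ with exactly one index in $\{j,e\}$ does not increase. Neither does $\sum_{k,l\in\{j,e\}}\omega_k\omega_l|z_k+z_l|$, as we see by treating one argument at a time. The only other term that changes is $2\omega_e|z_j-z_e|$, which falls by $2\omega_e|\delta|\ge2c|\delta|$. After allowing for (4), the second move decreases $V$ by at least $c|\delta|$. ∎

For more labels, we use a version of the sorted energy of [8], [13] in which each edge counts in proportion to its weight.

**Lemma III.3.** *Let $N=nL$ and $\Gamma=18NL(8L)^N$. If $\sigma\le1/(4\Gamma)$, then a $\Gamma$-energy exists.*

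*Proof:* Call the coordinates $b_i(x)$ and $b_e(x,y)$ *entries*. Put $\eta=1/(8L)$ and $\theta=\eta^{N-1}/(16N)$, so that $\Gamma=9L^2/\theta$. Let $Z=n-\sum_ec_e\in[1,n]$.

Draw one entry, the *anchor*, giving probability $(1-\sigma_i)/(LZ)$ to each entry of node $i$ and $c_e/(L^2Z)$ to each entry of edge $e$. Independently, toss a coin for every entry. The success probability is $1-\eta$ for a node entry and $2c_e$ for an entry of edge $e$. Let $S$ consist of the anchor and the entries whose coins succeed. For any array $b$ of entries, define
$$F(b)=\mathbb E\min_{k\in S}b_k.$$

The function $F$ is concave. By (1), the expected value of the anchor in the beliefs $b(m)$ is $\bar f/Z$, where $\bar f$ is the mean of $f$ over all assignments. Hence
$$H(m)=\bar f/Z-F(b(m))$$
is convex and nonnegative. The set $S$ meets the entries of $e$ with probability at most $3L^2c_e$, so
$$|F(b)-F(b')|\le3L^2\Big(\sum_i\|b_i-b'_i\|_\infty+\sum_ec_e\|b_e-b_e'\|_\infty\Big).\tag{5}$$
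Together with (2), this gives $|H(m)-H(m')|\le9L^2\sum c_{ij}\|m_{ij}-m'_{ij}\|_\infty$.

Consider the direct part of $U_{ij}$, one label $y$ of $j$ at a time. Write $c=c_{ij}$ and $\delta=d_{ij}(y)$. Let $v$ be the entry $b_j(y)$, and let $P$ be the set of the $L$ entries $b_{ij}(\cdot,y)$. Over a unit of time, move $v$ with velocity $c\delta$ and the entries of $P$ with velocity $-(1-c)\delta$. If $\delta\ne0$, then $v$ and the lowest entry of $P$ meet only at the end.

List the entries in increasing order, breaking ties by a fixed rule. At all but finitely many times, the derivative of $F$ is the expected velocity of the first element of $S$. Let $A$ be the set of entries that precede all of $P\cup\{v\}$, and let $\pi=\Pr(S\cap A=\emptyset)$. This event occurs if the coins of all entries other than $v$ fail and the anchor is $v$. Therefore
$$\pi\ge\eta^{N-1}(1-L^2n\sigma)\frac1{2N}\ge4\theta.$$

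If $\delta>0$, then $v$ precedes $P$, and $v$ is first in $S$ with probability at least $\pi(1-\eta)$. For an entry of $P$ to be first, $S$ must miss $A$, the coin of $v$ must fail, and $S$ must meet $P$. Given that the anchor avoids $A$, it lies in $P$ with probability at most $c/(1-\sigma_j)\le2c$, because $v\notin A$. The derivative is thus at least
$$\pi\delta\big[c(1-\eta)-\eta(2Lc+2c)\big]\ge\pi c\delta/2.$$

If $\delta<0$, then the first entry of $P$ precedes $v$. It is first in $S$ with probability at least $2c\pi$, while $v$ is first with probability at most $\pi$. All entries of $P$ rise, so the derivative is at least
$$\pi|\delta|\big[2c(1-c)-c\big]\ge\pi c|\delta|/2.$$

Summing over $y$, the direct part raises $F$ by at least $2\theta c\|d_{ij}\|_\infty$. By (5), the side effect costs at most $3L^2\sigma c\|d_{ij}\|_\infty\le\theta c\|d_{ij}\|_\infty$. Hence
$$H(U_{ij}m)\le H(m)-\tfrac12\theta c\operatorname{osc}d_{ij}.$$

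Finally, let $V(m)=(2/\theta)\inf_\kappa H(m+\kappa)$, where $\kappa$ ranges over vectors of constant messages. This function is convex and nonnegative. Adding constants to $m$ changes $U_{ij}m$ and $d_{ij}$ only by constants, so $V$ has the required decrease. Since $\min_{a\in\mathbb R}\|g+a\|_\infty=\frac12\operatorname{osc}g$, it is Lipschitz with constant $9L^2/\theta=\Gamma$. ∎

## IV. CONVERGENCE WITH ARBITRARY ERASURES

A round of Algorithm 1 may deliver any set of messages, all computed from the same old vector. We require only that
$$\alpha^t_{ij}+\alpha^t_{ji}\le1\quad\text{for every edge and every round.}\tag{6}$$
With damping at most $1/2$, every erasure sequence satisfies (6). Without damping, (6) holds whenever no edge delivers in both directions at once. This includes the adversary of [1, Section V], which delivers one message per round.

**Theorem IV.1.** *Suppose that $\sigma\le(40L)^{-nL}$, or that $L=2$ and $\sigma\le1/(200n)$. There is a convex function $V\ge0$, depending only on the model and the weights, such that every run of Algorithm 1 satisfying (6) has the following properties.*

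1. *The concave lower bound $LB-3\sigma V$ on $\min f$ never decreases.*
2. *$\sum_{t\ge1}\|m^t-m^{t-1}\|\le2V(m^0)$. In particular, the messages converge to some $m^\infty$.*
3. *If $\sum_t\alpha^t_{ij}=\infty$, then $m^\infty_{ij}=T(m^\infty)_{ij}$ up to a constant. If this holds for every link, then $m^\infty$ is a fixed point and Theorem II.1 applies to it.*

*Proof:* With $N=nL\ge4$ we have $72NL\le36N^2\le5^N$. In either case, Section III therefore provides a $\Gamma$-energy $V$ with $\sigma\Gamma\le1/4$.

We need two estimates for $LB$. By (2), adding $\delta$ to $m_{ij}$ changes $LB$ by at least $c(1-c)(\min\delta-\max\delta)$, where $c=c_{ij}$. Hence
$$|LB(m)-LB(m')|\le\|m-m'\|.\tag{7}$$
For the update $U_{ij}$ we can do better. Put $g=\min_xb_{ij}(x,\cdot)$ and $\rho=\sigma_j-c$. After the update, both $b_j$ and $g$ are replaced by $b_j'=(1-c)b_j+cg=b_j+cd_{ij}$. Their joint contribution to $LB$ becomes
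$$\min b_j'-\rho\min b'_j\ge(1-\sigma_j)\min b_j+c\min g-\rho c\max d_{ij}.$$
The contribution of the other edges at $j$ changes by at least $\rho c\min d_{ij}$. Thus
$$LB(U_{ij}m)\ge LB(m)-\sigma\|U_{ij}m-m\|.\tag{8}$$

Now consider a round that takes $m$ to $m'$. Let $\hat m$ be obtained from $m$ by using the same factors $\alpha_{ij}$ one edge at a time, recomputing the residuals before each edge. If $\tilde m$ is the vector just before edge $\{i,j\}$ is processed, then the vector just after is
$$(1-\alpha_{ij}-\alpha_{ji})\tilde m+\alpha_{ij}U_{ij}\tilde m+\alpha_{ji}U_{ji}\tilde m.$$
By (6), this is a convex combination. Put $\Delta=\|\hat m-m\|$. Each message changes only once, so the convexity of $V$, the concavity of $LB$, and (8) give
$$V(\hat m)\le V(m)-\Delta,\qquad LB(\hat m)\ge LB(m)-\sigma\Delta.$$

The vectors $m$ and $\tilde m$ agree on the edge $\{i,j\}$, and the minimization in $T$ is nonexpansive for $\operatorname{osc}$. Therefore
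$$\operatorname{osc}(m'_{ij}-\hat m_{ij})\le\operatorname{osc}\big(b_i(m)-b_i(\tilde m)\big)\le\sum_{k\in\partial i}c_{ki}\operatorname{osc}(\hat m_{ki}-m_{ki}).$$
Multiplying by $c_{ij}$ and summing over the links gives $\|m'-\hat m\|\le\sigma\Delta$. Using $\sigma\Gamma\le1/4$ and (7), we conclude that
$$V(m')\le V(m)-\tfrac34\Delta,\qquad LB(m')\ge LB(m)-2\sigma\Delta,\qquad\|m'-m\|\le\tfrac32\Delta.$$

The first two inequalities prove part 1. The first and third prove part 2 by telescoping. Part 2 shows that $\sum_t\alpha^t_{ij}\operatorname{osc}d_{ij}(m^{t-1})$ is finite. Since $\operatorname{osc}d_{ij}(m^t)$ converges to $\operatorname{osc}d_{ij}(m^\infty)$, part 3 follows. ∎

For binary variables, the length bound is polynomial. Let $B=\sum_i\operatorname{osc}\phi_i+\sum_e\operatorname{osc}\psi_e$. Starting from zero messages, the shifts of Section II-B give $c_e|u_{ij}|=O(\operatorname{osc}\psi_e)$, so the energy of Lemma III.2 is initially $O(nB)$. Hence there are only $O(nB/\varepsilon)$ rounds in which some $\beta_i$ changes by more than $\varepsilon$.

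Condition (6) cannot simply be dropped, whatever the weights. Take an attractive four-cycle with $\phi=0$ and large $W_e$. Let $u_{ij}=u_{ji}=\pm1/c_{ij}$, with signs alternating around the cycle. Then $\beta=0$, and each undamped round without erasures replaces $u$ by $-u$.

## V. DIVERGENCE WITH LARGER WEIGHTS

We now show that the weights must shrink with $n$ as they do in Theorem IV.1. Fix any damping $\alpha\in(0,1]$. Our erasure sequences deliver one message per round, so they satisfy (6). A *sweep* of a set of links delivers each of them once, in a fixed order.

**Lemma V.1.** *Suppose that a sweep acts as $z\mapsto Mz+av$, where $a$ is a scalar input and $M$ has spectral radius less than one. Let $z^*$ be its fixed point for $a=1$. There are vectors $\zeta_h\to z^*$ such that, for every real $a$, $h$ sweeps with input $a$ take $-a\zeta_h$ to $a\zeta_h$.*

*Proof:* The $h$ sweeps act as $z\mapsto az^*+M^h(z-az^*)$. Take $\zeta_h=(I+M^h)^{-1}(I-M^h)z^*$. ∎

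We use the lemma in two situations.

*Switches.* For a single message with a constant target, $M=1-\alpha$ and $\zeta_h\in[1/2,1]$ for large $h$. Hence, for every $w>0$, there are $h$ and $W\in[w,2w]$ such that $h$ deliveries with target $\pm W$ move the message monotonically from $\mp w$ to $\pm w$.

*Paths.* Suppose that, apart from the input, the targets on a path are
$$cz_{ki}-(1-c)z_{ji}\qquad\text{for }z_{ij},\tag{9}$$
where $0<c<1$ and $k$ is the other neighbor of $i$. The first term is absent if $i$ is an endpoint. The matrix of absolute coefficients is irreducible and substochastic, and some row sum is less than one. It therefore has a positive eigenvector with eigenvalue $\lambda<1$. As in [15], a sweep contracts the corresponding weighted maximum norm by the factor $1-\alpha+\alpha\lambda$, so Lemma V.1 applies.

### A. Two Labels

In the first construction, leaves carry the belief of a hub through a long range in small steps. At each end of the range, the other hubs supply the small push needed to reverse the process.

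**Theorem V.2.** *Join $D+1$ hubs pairwise by edges of weight $c$, and attach $K$ leaves to each hub by edges of weight $\varepsilon\in(0,1/2]$. Suppose that $\tau=cD\le1$ and $K\tau\ge18$. Then there are an attractive binary model on this graph with a unique minimizer, and a periodic erasure sequence that uses every link and delivers one message per round, such that Algorithm 1 with damping $\alpha$ has a periodic run. In every period, the estimate $\arg\min b_i$ of each hub takes both values.*

*Proof:* Put $\gamma=1-\varepsilon$ and $\xi_k=1+k-(K+1)/2$. Give each hub the potential $\phi(x)=x$ and its $k$th leaf the potential $\phi(x)=\gamma\xi_kx$. All edges are attractive. We first ignore the projection in (3) on the leaf edges.

Let $p$ be the message from leaf $k$ to its hub, and let $q$ be the reverse message. While only this edge is updated, $\xi=\beta_{\rm hub}-\varepsilon p$ is constant. The targets of $p$ and $q$ are $\gamma(\xi_k-q)$ and $\xi-\gamma p$. In the coordinates $z=(p,q-\xi_k)$, with input $a=\xi_k-\xi$, the targets are
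$$(-\gamma z_2,\ -a-\gamma z_1).$$
This is a one-edge instance of (9), the same for all leaves, and $\varepsilon z_1^*=\gamma/(1+\gamma)\ge1/3$.

Choose $h$ so that $\zeta=\zeta_h$ satisfies $\varepsilon\zeta_1\ge1/4$, and fix $a=1/(2\varepsilon\zeta_1)\le2$. Call a leaf *high* if $z=a\zeta$ and *low* if $z=-a\zeta$. A high leaf contributes $1/2$ to the belief of its hub, and a low leaf contributes $-1/2$. A *visit* of $h$ sweeps turns leaf $k$ from low to high if $\xi=\xi_k-a$, and from high to low if $\xi=\xi_k+a$.

Make the links between hubs switches with $w=a/\tau$. When they all carry $\pm w$, they contribute $\pm a$ to each hub. If, in addition, the leaves before $k$ are high and those after $k$ are low, then leaf $k$ sees
$$\xi=1\pm a+\frac{k-1}2-\frac{K-k}2=\xi_k\pm a.\tag{10}$$
Note also that $K/2-3\ge6/\tau\ge3w\ge W+w$.

Start with all leaves low and all switches at $-w$, and repeat the following steps.

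1. At every hub, visit the leaves in the order $1,\dots,K$. By (10), each becomes high.
2. Operate the switches one after another. Throughout, each hub has $\beta\ge1+K/2-a\ge W+w$ and all switches lie in $[-w,w]$. By (3), every target is $W$, so all switches move to $w$.
3. At every hub, visit the leaves in the order $K,\dots,1$. By (10), each becomes low.
4. Operate the switches again. Now $\beta\le1-K/2+a\le-W-w$, so they all return to $-w$.

This restores the initial state. The hub beliefs are positive in step 2 and negative in step 4.

Finally, choose $W_e$ on the leaf edges so large that no projection occurs there along this finite orbit, and that every leaf agrees with its hub in any minimizer of $f$. Labeling a hub and its leaves with $1$ costs $1+\gamma K>0$, so the zero assignment is the unique minimizer. ∎

The choice $D=K=36$ and $c=\varepsilon=1/72$ gives the standard weights. With $\alpha=1$, it shows that the unmodified algorithm of [1] need not converge, even though every link delivers periodically. The choice $D=1$, $K\ge18$, $c=18/K$ and $\varepsilon=1/K^2$ gives a tree with $2K+2$ nodes and $\sigma=19/K$.

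### B. Three Labels

With a third label, one part of the model can drive another without being affected in return. We use this to double a signal with every four nodes.

**Theorem V.3.** *Let $R\ge3$ be odd and let $2^{2-R}\le c\le1/2$. There are a three-label model on $4R+4$ nodes, with maximum degree four and all weights equal to $c$, and a periodic erasure sequence that delivers one message per round, such that Algorithm 1 with damping $\alpha$ has a nonconstant periodic run. Four links never deliver in this sequence.*

*Proof:* The labels are $0,1,2$. Each end of an edge has a *port*, which is one of the sets $\{1\}$, $\{2\}$, $\{1,2\}$. The function $\psi_e/c$ equals $W_e$ if exactly one endpoint has its label in its port, and zero otherwise.

Up to constants, we take $m_{ij}$ to be a scalar $u_{ij}$ times the indicator of the port at $j$. This form is preserved by the update. If $Q$ is the port at $i$, the target of $u_{ij}$ is
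$$\big[\beta_i^Q-u_{ji}\big]_{W_e},\qquad\beta_i^Q=\min_{x\in Q}b_i(x)-\min_{x\notin Q}b_i(x).$$
As long as $b_i(0)\le b_i(1)\le b_i(2)$, we have
$$\beta_i^{\{1\}}=\beta_i^{\{1,2\}}=b_i(1)-b_i(0),\qquad\beta_i^{\{2\}}=b_i(2)-b_i(0).\tag{11}$$

The nodes are $v_{r,k}$, for layers $0\le r\le R$ and $1\le k\le4$. For $1\le r\le R$, add the path
$$\Pi_r:\quad v_{r-1,1},\ v_{r-1,3},\ v_{r,1},\ v_{r,2},\ v_{r,3},\ v_{r,4},\ v_{r-1,2},\ v_{r-1,4}.$$
All of its ports in layer $r-1$ are $\{2\}$. In layer $r$, the ports are $\{1,2\}$ at both ends of the edges $v_{r,1}v_{r,2}$ and $v_{r,3}v_{r,4}$, and $\{1\}$ elsewhere. Add four feedback edges $v_{R,k}v_{0,k}$, with ports $\{2\}$, whose links from layer $0$ to layer $R$ never deliver. The graph is simple and has maximum degree four.

We measure messages and beliefs from a base state. Let $\ell_r=(r+1)\Lambda$, with $\Lambda$ to be chosen. In the base state, all messages on $\Pi_r$ equal $\ell_r/2$, the feedback messages into layer $0$ are zero, and the four undelivered messages equal $\ell_{R+1}$. Choose $\phi$ so that the base beliefs in layer $r$ are $(0,\ell_r,\ell_{r+1})$.

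For the moment, assume (11) and ignore the projections on the paths. The deviations from the base state on $\Pi_r$ then have the targets (9), with an additional input $J_{r-1,k}$ in each message leaving $v_{r-1,k}$. Here $J_{0,k}$ is $c$ times the feedback message into $v_{0,k}$. For $r\ge1$, $J_{r,k}$ is $c$ times the deviation of the message entering $v_{r,k}$ through its port $\{1,2\}$.

Thus $\Pi_r$ is driven by $\Pi_{r-1}$ and does not depend on later paths. The matrix of a sweep of all path links is block triangular, and its diagonal blocks are sweeps of (9). Its spectral radius is less than one.

We compute the equilibrium. Let $\chi=(1,-1,1,-1)$ and suppose that $J_{r-1}=I\chi$ for a scalar $I$. Set the seven left-to-right deviations on $\Pi_r$ to
$$(I,2I,2I,2I,2I,2I,I)/c,$$
and set the reverse deviations to their negatives. At each node of $\Pi_r$, the input cancels $c$ times the sum of the incoming deviations. Every message on $\Pi_r$ therefore equals its target. Reading off the third and fifth edges gives $J_r=-2I\chi$. Consequently, feedback messages $w\chi$ produce the equilibrium output
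$$J_R=-2^Rcw\chi,\qquad\text{where }2^Rc\ge4.$$

Fix $w>0$ and make the four delivering feedback links switches with amplitude $w$. Their targets are $[J_{R,k}]_W$, where $W\le2w$. By Lemma V.1, there are $h$ and $\zeta$ such that $h$ sweeps with feedback $\pm w\chi$ take the path deviations from $\mp w\zeta$ to $\pm w\zeta$. For large $h$, the state $w\zeta$ has $\chi_kJ_{R,k}\le-2w$ for all $k$.

Start with feedback $w\chi$ and path deviations $-w\zeta$. After $h$ sweeps, the feedback targets are $-W\chi$, and operating the switches changes the feedback to $-w\chi$. The deviation from the base state has now been negated. Repeating the same deliveries restores it.

These deviations are bounded and do not depend on $\Lambda$. Choose $\Lambda$ so large that $b_i(0)\le b_i(1)\le b_i(2)$ throughout. Then choose $W_e$ on the paths so large that no projection occurs there. The orbit is now a run of Algorithm 1. ∎

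By shifting, both oscillating runs can be made to start from zero messages.

Let $\sigma^*(n,L)$ be the supremum of the numbers $s$ with the following property: Algorithm 1 with damping $1/2$ converges for all models with at most $n$ variables and $L$ labels, all weights with $\sigma\le s$, all initial messages, and all erasure sequences.

**Corollary V.4.** *For $n\ge38$ and $L\ge3$,*
$$\frac1{200n}\le\sigma^*(n,2)\le\frac{38}{n-3},\qquad(40L)^{-nL}\le\sigma^*(n,L)\le2^{7-n/4}.$$
*The same bounds hold for the undamped algorithm restricted to one delivery per round.*

*Proof:* The lower bounds are Theorem IV.1. For the upper bounds, use the tree following Theorem V.2 with $K=\lfloor(n-2)/2\rfloor$, and use Theorem V.3 with $c=2^{2-R}$ and the largest odd $R$ such that $4R+4\le n$. ∎

## VI. CONVERGENCE WITH DECREASING DAMPING

By Theorem V.2, no constant damping makes the standard weights safe, even when outages have bounded length. We now show that a decreasing damping does. Each receiver stores one time stamp per link. If a message arrives in round $t$ and the previous arrival on that link was in round $t'$, with $t'=0$ if there was none, it uses
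$$\alpha^t_{ij}=1-t'/t.\tag{12}$$
This makes all links advance at the same effective rate, an idea familiar from asynchronous stochastic approximation [16].

We first need an energy for complete node updates. The argument is that of [8], in the form used in Lemma III.3. Let $Y(m)$ consist of all edge beliefs and of the node beliefs with $\sigma_i<1$. Let $|Y|$ be the sum of the oscillations of its components.

**Lemma VI.1.** *If $\sigma\le1$, there is a convex function $V\ge0$, Lipschitz for $\|\cdot\|$, such that for all $m$ and all $0\le h\le1/n$,*
$$V(m+hd(m))\le V(m)-|Y(m+hd(m))-Y(m)|.$$

*Proof:* Let $\omega$ be the smallest positive number among the $c_e$ and the $1-\sigma_i$, and let $\eta=\omega/4$. Define $F$ and $H$ as in Lemma III.3, with the same anchor, but use only the entries of $Y$ and give every coin success probability $1-\eta$. The support of the anchor is exactly the set of entries of $Y$. As before, $H$ is convex and nonnegative.

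Replace all messages into a node $j$ by their targets, one label $y$ at a time. Put $g_i=\min_xb_{ij}(x,y)$. By (2), the values $g_i$, together with $b_j(y)$ if $\sigma_j<1$, all move to their weighted mean
$$(1-\sigma_j)b_j(y)+\sum_{i\in\partial j}c_{ij}g_i.$$
Each entry $b_{ij}(x,y)$ moves with $g_i$. Let $\Delta$ be the initial range of these values, and perform the move at constant velocity over a unit of time.

The first participating entry in the sorted order rises with velocity at least $\omega\Delta$, and no entry has speed greater than $\Delta$. Let $\pi$ be the probability that $S$ misses all entries preceding it. Then $\pi$ is bounded below by a positive constant independent of $m$. The derivative of $F$ is at least
$$\pi\Delta\big[(1-\eta)\omega-\eta\big]\ge\pi\omega\Delta/2.$$

A node update therefore decreases $H$ by at least a fixed positive multiple of the change in $Y$, measured by $|\cdot|$. Take the infimum over constant messages as before, and rescale so that this multiple is one. Finally, $m+hd(m)$ is the convex combination that gives weight $h$ to each of the $n$ node updates and weight $1-nh$ to $m$. Convexity and the triangle inequality finish the proof. ∎

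**Theorem VI.2.** *Let $\sigma\le1$. Suppose that, for some $\delta\in(0,1)$ and all large $t$, every link delivers at least once during $[t,t+t^{1-\delta}]$. Then Algorithm 1 with the factors (12) converges to a fixed point of $T$.*

*Proof:* We work modulo constants. The map $T$ is Lipschitz, and it is bounded because $\operatorname{osc}T(m)_{ij}\le\operatorname{osc}\psi_{ij}/c_{ij}$. Hence the messages are bounded. Define
$$\bar m^t=\frac1t\sum_{s=1}^tT(m^{s-1}).$$

Fix a link $ij$, and let $\nu(s)$ be its first delivery time at or after $s$. Then $\nu(s)-s=O(s^{1-\delta})$. By (12), at each delivery time $t$ of this link,
$$m^t_{ij}=\frac1t\sum_{s=1}^tT(m^{\nu(s)-1})_{ij}.$$
On any link, the factors used during $[s,\nu(s)]$ sum to $O(s^{-\delta})$. Thus $\|m^{\nu(s)-1}-m^{s-1}\|=O(s^{-\delta})$, and $m^t_{ij}-\bar m^t_{ij}=O(t^{-\delta})$ at delivery times. Between consecutive deliveries, both sequences move by $O(t^{-\delta})$, so the estimate holds for all $t$. It follows that
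$$\bar m^t=\bar m^{t-1}+\frac1td(\bar m^{t-1})+O(t^{-1-\delta}).\tag{13}$$

For $t\ge n$, Lemma VI.1 now gives
$$|Y(\bar m^t)-Y(\bar m^{t-1})|\le V(\bar m^{t-1})-V(\bar m^t)+O(t^{-1-\delta}).$$
Summing over $t$ shows that $Y(\bar m^t)$ converges. If $\sigma_j=1$, then (13) gives
$$t\,b_j(\bar m^t)=(t-1)\,b_j(\bar m^{t-1})+\sum_{i\in\partial j}c_{ij}\min_{x_i}b_{ij}(\bar m^{t-1})+O(t^{-\delta}).$$
So $b_j(\bar m^t)$ is the running average of a convergent sequence, and it also converges.

The beliefs determine $m_{ij}(y)+m_{ji}(x)$, and hence determine the messages up to constants. Therefore $\bar m^t$ converges, and $m^t$ has the same limit. Since $\sum1/t$ diverges, (13) forces the residual of the limit to vanish. ∎

Suppose that each link loses its messages independently over time, with a fixed probability less than one. By the Borel–Cantelli lemma, the outage condition then holds almost surely with $\delta=1/2$. Theorem VI.2 thus covers the random erasures of [1] with the standard weights and any finite label sets, when the damping (12) is used.

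Two questions are not settled here. We do not know whether the undamped algorithm with $\sigma\le1$ converges almost surely under independent erasures when $L\ge3$. We also do not know whether the exponentially small threshold for $L\ge3$ persists when every link must deliver infinitely often.
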